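# Sharp lower bounds on linear memory in non-chaotic driven random networks with odd transfer functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recurrent network divides its capacity between storing its input and forming nonlinear functions of it. We show that this division is restricted in a large continuous-time random network whose units have an odd Lipschitz transfer function and receive independent white noise. We assume that the mean-field dynamics becomes stationary, and that the observed signals are linear in the activity and chosen without knowledge of the couplings. In every non-chaotic state, the linear memory per observed signal is then at least $2/\pi$, however many units are observed and whichever finite delay filters are applied. For the instantaneous readout of a vanishing fraction of the units, or of all of them, it is at least $1/\sqrt2$. The combined capacity of the nonlinear degrees, up to any fixed degree, is at most $1-2/\pi$ and $1-1/\sqrt2$ respectively, even in the chaotic phase. Weakly driven tanh networks at the transition to chaos show that all four constants are optimal. For tanh units we also show that the maximum of the mean-field network memory leaves the expansive, non-chaotic regime for both weak and strong input.

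---

The computations that a linear readout can extract from a driven system are quantified by its information processing capacity [1]. Each observed signal supplies at most one unit of capacity. This unit is shared between linear memory [2] and polynomials of higher degree in the past input, so nonlinear computation is paid for with memory [1,3]. How much memory a given architecture can convert is a separate question.

Schuecker, Goedeke, and Helias [4] solved the random network of Ref. [5] under white-noise drive. They located the transition to chaos and found a regime below it that is locally expansive but asymptotically stable. For a sparse readout they obtained the linear memory $M\le1$ in closed form, and they observed that its network contribution peaks in the new regime. They also proposed that this regime should favor nonlinear transformations of the input.

Mean-field calculations of linear memory exist for discrete time as well [6,7], including corrections from correlations between readout units [8]. Capacities of higher degree are left open in Ref. [7] and measured numerically in Ref. [8]. A lower bound that depends on the system follows from a suboptimal readout [9]. For discrete-time networks with scalar input, however, the scale of the input alone can move the memory between its extreme values [10]. We know of no earlier positive lower bound on the memory per observed signal that is uniform in the nonlinearity and the input strength.

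Here we prove such a bound for the model of Ref. [4] and determine the best constant. The result confirms the proposal of Ref. [4] and shows how far it can be taken. A locally stable network devotes at most 11.4% of its capacity to nonlinear functions. The expansive regime raises the supremum to $1-2/\pi\approx36.3\%$. Stronger coupling, other odd transfer functions, delay lines, and the observation of every unit cannot raise it further.

The proof has two parts. Energy conservation for the correlation between two replicas limits the power that the nonlinearity can generate. An operator inequality then shows that whitening many correlated observations cannot enlarge this power beyond the same limit. To connect the parts we treat the nonlinear residual as independent noise. This idea is due to Shen and Hu [11] and was derived by Clark and by Wakhloo [12]. We prove the weak form of it that we need.

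## I. Network model and replica equation

Consider

$$\dot x_i=-x_i+g\sum_{j=1}^N Z_{ij}\,\phi(x_j)+\xi_i(t).\tag{1}$$

The $Z_{ij}$ are independent centered Gaussians of variance $1/N$. Removing the self-couplings, as in Ref. [4], changes $Z$ by a matrix of vanishing norm and affects none of the estimates below. The function $\phi$ is odd, nonconstant, and continuously differentiable with bounded derivative.

The input is $\boldsymbol\xi=\sqrt2\,\sigma(t)\dot{\mathbf B}$, where $\mathbf B$ is a standard Brownian motion in $\mathbb R^N$. Its amplitude is continuous and positive, with $\sigma(t)\to\sigma>0$. The initial values are independent centered Gaussians with a common positive variance. Angular brackets average over input and initial values, and an overbar averages over $Z$.

We introduce a replica $\hat{\mathbf x}$ with the same couplings, whose input and initial values have correlation coefficient $r\in[0,1]$ with those of $\mathbf x$. Replicas with correlated inputs are also used to compute network kernels [13]. As $N\to\infty$, a typical pair $(x_i,\hat x_i)$ becomes a centered Gaussian process $(X,\hat X)$ (Appendix A). Its cross-covariance solves

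$$C_r(t,s)=r\,C_{\rm in}(t,s)+g^2\int_0^t\!du\int_0^s\!dv\;e^{u+v-t-s}\langle\phi(X_u)\phi(\hat X_v)\rangle .\tag{2}$$

Here $C_{\rm in}$ is the covariance of an uncoupled unit, and $C_1$ is the autocovariance of either copy. As in Ref. [4], we assume stationarity:

**(S)** $C_1(t+\tau,t)\to c(\tau)$ as $t\to\infty$, and $c(\tau)\to0$ as $|\tau|\to\infty$.

Put $c_0=c(0)$. Let $f(y)=\langle\phi(X)\phi(\hat X)\rangle$ for Gaussians with variance $c_0$ and covariance $y$. Since $\phi$ is odd, its Hermite expansion gives

$$g^2f(y)=a^2y+k(y),\qquad k(y)=\sum_{n=3,5,\dots}k_ny^n,\qquad k_n\ge0,\tag{3}$$

with $a=g\langle\phi'\rangle$. Changing the signs of $\phi$ and $Z$ if necessary, we take $a\ge0$. We write $\gamma^2=1-a^2$.

## II. Bounds from energy conservation

The stationary form of Eq. (2) is

$$\ddot c_r=\gamma^2c_r-k(c_r)-2r\sigma^2\delta(\tau),\tag{4}$$

with $c_1=c$. For a decaying solution, energy conservation gives, at $\tau>0$,

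$$\dot c_r^{\,2}=P(c_r),\qquad P(y)=\gamma^2y^2-2\int_0^yk,\qquad P(c_r(0))=r^2\sigma^4.\tag{5}$$

The ratio $P(y)/y^2$ is nonincreasing on $(0,c_0]$ and positive at $c_0$. Hence $\gamma^2>0$, and $c$ is positive and decreases exponentially.

We call any triple $(g,\sigma,c_0)$ with $P(c_0)=\sigma^4>0$ a *stationary state*. Appendix B proves two facts.

1. Every stationary state is realized, in the sense of (S), by a suitable initial variance and a nonincreasing amplitude $\sigma(t)\to\sigma$.
2. Under (S), for $0<r<1$, the function $C_r(t+\tau,t)$ converges to a decaying solution of Eq. (4) with $0<c_r\le rc_0$. By Eq. (5), $c_r$ decreases with $|\tau|$.

We adopt the criteria of Ref. [4] as definitions. A state is *non-chaotic* if $g^2\langle\phi^2\rangle\le c_0$. It is *locally stable* if $\rho^2=g^2\langle\phi'^2\rangle\le1$, and *expansive* otherwise. Define

$$b=\frac{k(c_0)}{\gamma^2c_0},\qquad 2\sin^2\vartheta=\min(b,1),\qquad 0\le\vartheta\le\frac\pi4 .\tag{6}$$

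A state is non-chaotic exactly when $b\le1$. Local stability means $k'(c_0)\le\gamma^2$, which implies $b\le1/3$ by Eq. (3).

The nonlinearity acts as a second source in Eq. (4). Relative to the input, its strength is $\kappa_r=k(c_r)/(2r\sigma^2)$, and

$$c_r=\frac{r\sigma^2}{\gamma}\;e^{-\gamma|\cdot|}*(\delta+\kappa_r).\tag{7}$$

**Lemma 1.** *Let $0<r<1$, or let $r=1$ and the state be non-chaotic. Then*

$$1+\int_{\mathbb R}\kappa_r(\tau)e^{-\gamma|\tau|}d\tau\le\frac1{\cos\vartheta},\qquad 1+\int_{\mathbb R}\kappa_r(\tau)\,d\tau\le\frac{2\vartheta}{\sin2\vartheta}.\tag{8}$$

Quotients at $\vartheta=0$ are understood as limits.

*Proof.* Let $q=c_r(0)$ and $b_r=k(q)/(\gamma^2q)$. Since $k(y)/y$ is nondecreasing, $b_r\le b$.

Suppose that $r<1$ and $b_r>1$. Then $P'(y)=2[\gamma^2y-k(y)]<0$ on $[q,c_0]$. This gives $\sigma^4=P(c_0)\le P(q)=r^2\sigma^4$, a contradiction. Thus $b_r\le2\sin^2\vartheta$ in all cases of the lemma.

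Equation (3) gives $k(y)\le k(q)(y/q)^3$ on $[0,q]$, so

$$P(y)\ge\gamma^2y^2\left(1-\frac{y^2}{q^2}\sin^2\vartheta\right).\tag{9}$$

At $y=q$ this says $r\sigma^2\ge\gamma q\cos\vartheta$. It also yields

$$\int_0^\infty c_r\,d\tau=\int_0^q\frac{y\,dy}{\sqrt{P(y)}}\le\frac q\gamma\,\frac{\vartheta}{\sin\vartheta}.\tag{10}$$

By Eq. (7), the two left-hand sides in Eq. (8) equal $\gamma q/(r\sigma^2)$ and $\gamma^2\int_0^\infty c_r/(r\sigma^2)$. Both bounds follow. ∎

For $r<1$ the lemma holds arbitrarily deep in the chaotic phase. The part of the activity that survives a small change of the input therefore obeys the same constraint as a non-chaotic network.

## III. Limits on linear and nonlinear capacity

A *readout* observes $d=mK$ signals

$$\mathbf o_\ell(t)=\sum_j h_{\ell j}\,\Pi\,\mathbf x(t-\tau_j),\qquad \ell=1,\dots,m.\tag{11}$$

The deterministic $K\times N$ matrix $\Pi$ has orthonormal rows. It may, for example, select $K$ units. We let $K/N\to\alpha\in[0,1]$. The finitely many distinct delays $\tau_j\ge0$ and the matrix $h$, of rank $m$, are arbitrary but independent of $N$ and $t$. The readout is *instantaneous* if $\mathbf o=\Pi\mathbf x(t)$.

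The capacity for a target of unit variance is one minus the least mean squared error of a linear estimate from $\mathbf o$. The weights of this estimate may depend on $Z$. We sum the capacities over an orthonormal basis of the Hermite polynomials of degree $n$ in the input, divide by $d$, and average over $Z$. This gives [1]

$$M_n=\frac1d\,\overline{\operatorname{Tr}\Sigma^{-1}\Sigma_n},\qquad\sum_nM_n\le1,\tag{12}$$

where $\Sigma$ is the covariance of $\mathbf o$ and $\Sigma_n$ is that of its component of degree $n$. Inverses are taken on the range. The mean of $\mathbf o$ vanishes because $\phi$ is odd.

For a readout of $K$ units, sign symmetry identifies $M_1$ with the memory for the single signal $N^{-1/2}\sum_i\xi_i$, measured in units of $K/N$. This is the quantity of Ref. [4], where the sparse instantaneous case gave $M=\sigma^2/(\gamma c_0)$.

In all limits below, $N\to\infty$ precedes $t\to\infty$.

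**Theorem 1.** *Consider the network (1) under assumption (S), with any readout (11). Put $\mu=\sin(2\vartheta)/(2\vartheta)\ge2/\pi$.*

*(a) If the state is non-chaotic, then $\liminf M_1\ge\mu$.*

*(b) In every state and for every fixed $D$, $\ \limsup\sum_{n=2}^DM_n\le1-\mu$.*

*(c) If the readout is instantaneous and $\alpha\in\{0,1\}$, then (a) and (b) hold with $\mu=\cos\vartheta\ge1/\sqrt2$. Moreover, $\liminf M_1\ge\sigma^2/(\gamma c_0)$ in every state.*

We fix $D$ before $t\to\infty$ because otherwise chaotic fluctuations, which depend on the input with ever growing sensitivity, would count as computation.

The proof uses an explicit decoder. For $T>1+\max_j\tau_j$, define

$$R(u)=e^{(aZ-1)u}\,\mathbb 1_{u\ge0},\qquad F_\ell(u)=\sum_jh_{\ell j}\Pi R(u-\tau_j),\qquad A=\int_0^TF(u)F(u)^{\sf T}du,$$

where $F$ stacks the $F_\ell$. Split the whitened observation as

$$(2\sigma^2A)^{-1/2}\mathbf o=\mathbf y+\mathbf w,\qquad \mathbf y=A^{-1/2}\int_0^TF(u)\dot{\mathbf B}(t-u)\,du.\tag{13}$$

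For each $Z$, the $d$ components of $\mathbf y$ are orthonormal linear functions of the input. Appendices C and D establish the following estimate for the remainder.

**Lemma 2.** *Let $0<r\le1$, and discard a set of matrices $Z$ of vanishing probability. Up to errors that vanish when $N$, $t$, and $T$ tend to infinity in this order,*

$$d^{-1}\overline{\langle\mathbf y\cdot\hat{\mathbf w}\rangle}=0,\qquad d^{-1}\overline{\langle\mathbf w\cdot\hat{\mathbf w}\rangle}\le r\beta,\qquad\beta=\int\kappa_r .\tag{14}$$

*For an instantaneous readout with $\alpha\in\{0,1\}$, one may take $\beta=\int\kappa_r\,e^{-\gamma|\tau|}$.*

*Proof of Theorem 1.* Expand $\mathbf o$ in Hermite polynomials of the input and the initial values together. Let $\Sigma_n^+\succeq\Sigma_n$ be the covariance of the component of degree $n$. Multiply this component by $r^{(n-1)/2}$ and call the resulting sum $\mathbf o^{(r)}$. Its covariance is

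$$\Sigma^{(r)}=\sum_{n\ge1}r^{n-1}\Sigma_n^+\preceq\Sigma .$$

The same operation leaves $\mathbf y$ unchanged and maps $\mathbf w$ to $\mathbf w^{(r)}$. Mehler's formula gives

$$\langle\mathbf y\cdot\mathbf w^{(r)}\rangle=\langle\mathbf y\cdot\hat{\mathbf w}\rangle/r,\qquad\langle|\mathbf w^{(r)}|^2\rangle=\langle\mathbf w\cdot\hat{\mathbf w}\rangle/r .$$

Estimate $\mathbf y$ by $(\mathbf y+\mathbf w^{(r)})/(1+\beta)$, which is linear in $\mathbf o^{(r)}$. By Lemma 2, the limiting error per component is at most $(\beta^2+\beta)/(1+\beta)^2$. Hence

$$\liminf\frac1d\,\overline{\operatorname{Tr}(\Sigma^{(r)})^{-1}\Sigma_1}\ge\frac1{1+\beta}.\tag{15}$$

For $r=1$, Lemma 1 now gives (a). For $r<1$ we have

$$r^{D-1}\sum_{n=2}^D\operatorname{Tr}\Sigma^{-1}\Sigma_n\le\operatorname{Tr}(\Sigma^{(r)})^{-1}(\Sigma^{(r)}-\Sigma_1)\le d-\operatorname{Tr}(\Sigma^{(r)})^{-1}\Sigma_1 .$$

Apply Eq. (15) and Lemma 1, and then let $r\to1$. This proves (b).

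The second choice of $\beta$ proves (c). At $r=1$ it satisfies $1/(1+\beta)=\sigma^2/(\gamma c_0)$ by Eq. (7). ∎

In a locally stable state $\sin^2\vartheta\le1/6$. The nonlinear capacity is then below $0.114$ for every readout (11), and at most $1-\sqrt{5/6}\approx0.087$ in case (c).

## IV. Networks that approach the limits

**Theorem 2.** *Let $\phi=\tanh$ and $\epsilon>0$. There is a non-chaotic, expansive network satisfying (S) in which the instantaneous readout of one unit has limiting capacities*

$$M_1<1/\sqrt2+\epsilon,\qquad\sum_{n\ge2}M_n>1-1/\sqrt2-\epsilon .$$

*A moving average of the same unit satisfies these inequalities with $2/\pi$ in place of $1/\sqrt2$.*

*Proof.* Let $o=\sum_jh_jx_1(t-\tau_j)$. Oddness gives $C_0=0$, so for $r=0$ the pair $(o,\hat o)$ converges in law to independent Gaussians. Thus $\langle\min(o^2,L)\rangle$ has vanishing variance over $Z$ for every $L$. Since $\overline{\langle o^2\rangle}$ converges to the Gaussian variance, $\langle o^2\rangle$ converges to it in mean.

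The initial values contribute nothing to any fixed degree in the long-time limit (Appendix B). Mehler's formula therefore shows that the $M_n$ converge, and that their limits obey

$$\sum_nM_nr^n=\frac{\sum_{ij}h_ih_j\,c_r(\tau_i-\tau_j)}{\sum_{ij}h_ih_j\,c(\tau_i-\tau_j)},\qquad0<r<1.\tag{16}$$

In a non-chaotic state $P$ is strictly increasing on $[0,c_0]$. Equation (5) then gives $c_r\to c$ as $r\to1$, so $\sum_nM_n=1$. It remains to find $M_1$.

As $r\to0$, Eq. (7) gives $c_r/r\to(\sigma^2/\gamma)e^{-\gamma|\tau|}$. The instantaneous readout thus has $M_1=\sigma^2/(\gamma c_0)$. For a long, finely sampled moving average, $M_1$ is arbitrarily close to $\sigma^2/(\gamma^2\int_0^\infty c)$.

Choose $c_0$ small, $g^2=c_0/f(c_0)$, and $\sigma^4=P(c_0)$. This is a stationary state with $b=1$, and Appendix B realizes it. We use the quartic approximation of the potential, which is also the basis of the weak-noise analysis in Ref. [14]. The derivatives of tanh are bounded and $\langle\phi'''\rangle\to-2$, so

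$$k(y)=g^2\left[\langle\phi'''\rangle^2y^3/6+O(y^5)\right]$$

uniformly as $c_0\to0$. Consequently

$$\frac{P(c_0v)}{\gamma^2c_0^2v^2}\to1-\frac{v^2}2\qquad\text{uniformly for }0<v\le1 .$$

The bounds (9) and (10) become equalities with $\vartheta=\pi/4$. The two values of $M_1$ therefore tend to $1/\sqrt2$ and $2/\pi$. ∎

## V. Location of optimal network memory

The supremum of the nonlinear capacity is thus approached in the expansive, non-chaotic regime. Reference [4] found in the same regime the maximum of the network memory

$$M_{\rm net}=\frac{\sigma^2}{c_0}\left(\frac1\gamma-1\right).$$

That observation is restricted to intermediate input strengths.

**Theorem 3.** *Let $\phi=\tanh$, and maximize $M_{\rm net}$ over the stationary states with given $\sigma$. For sufficiently small $\sigma$, every maximizer has $\rho<1$. For sufficiently large $\sigma$, every maximizer is chaotic.*

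*Proof.* Put

$$s=\frac{\sigma^2}{c_0}\in(0,1],\qquad\theta(c_0)=\frac{c_0^2\langle\phi'\rangle^2}{2\int_0^{c_0}f}.$$

The condition $P(c_0)=\sigma^4$ becomes

$$\gamma^2=1-\theta+\theta s^2,\qquad M_{\rm net}=s/\gamma-s.\tag{17}$$

The function $\theta$ is continuous and less than one. The expansion in Section IV gives $1-\theta\sim c_0^2/3$ as $c_0\to0$. Since $\int_0^{c_0}f=\operatorname{Var}(\ln\cosh X)$, we also have $\theta\to\theta_\infty=1/(\pi-2)$ as $c_0\to\infty$. Maximizers exist because $M_{\rm net}$ vanishes at both ends of the range of $s$.

Let $\sigma\to0$. The choice $c_0=\sigma^{6/5}$ gives $M_{\rm net}\to1$. Since $s\le\gamma$, every maximizer must have $s\to0$ and $s/\gamma\to1$. Equation (17) then gives $(1-\theta)/\gamma^2\to0$. Hence $c_0\to0$ and $c_0^2/\gamma^2\to0$, so

$$\rho^2=(1-\gamma^2)\frac{\langle\phi'^2\rangle}{\langle\phi'\rangle^2}=(1-\gamma^2)\left[1+O(c_0^2)\right]<1 .$$

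Let $\sigma\to\infty$. Since $c_0\ge\sigma^2$, Eq. (17) converges uniformly in $s$ to the same expression with $\theta_\infty$. The limit has the strictly decreasing derivative $(1-\theta_\infty)/\gamma^3-1$. Its unique maximum lies at

$$\gamma^3=\frac{\pi-3}{\pi-2}<\frac18,$$

where $a^2>3/4$. Finally, $\langle\phi^2\rangle/(c_0\langle\phi'\rangle^2)\to\pi/2$. The limit of $g^2\langle\phi^2\rangle/c_0$ at the maximizers therefore exceeds $3\pi/8>1$. ∎

## VI. Discussion

The limits have a common origin. For an odd transfer function, every nonlinear term is at least cubic. The feedback that generates nonlinear responses therefore amplifies perturbations more strongly than it adds variance. Chaos sets in while most of the activity is still a linear image of the input. Beyond the transition, the reproducible part of the activity remains subject to the same bound.

Theorem 1(c) also extends the use of the formula of Ref. [4]. It was derived by neglecting correlations between the observed units, and it remains a lower bound when all units are observed.

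We have not proved (S) for a constant input amplitude and a general initial variance. It is a hypothesis of Theorem 1, which we verify for a suitable amplitude schedule in every stationary state. For instantaneous readouts with $0<\alpha<1$ we obtain $2/\pi$ and do not know whether $1/\sqrt2$ holds. Sharpness is shown with sparse readouts, so better constants may exist at a fixed $\alpha>0$.

A more nonlinear reservoir must violate one of our assumptions. Candidates are a transfer function that is not odd, structured connectivity, colored or low-dimensional input, observed signals selected with knowledge of the couplings, and a further nonlinearity before the readout.

## Appendix A: Mean-field limit and Gaussian replacement

Finite-time mean-field limits for such networks are known [15]. We use Gaussian conditioning [16], because it also controls quadratic forms that depend on $Z$.

We need the following standard facts of free probability [17]. For a word $W$ in $Z$, $Z^{\sf T}$, and $\Pi^{\sf T}\Pi$, the quantity $N^{-1}\operatorname{Tr}W$ converges in probability. The limit $\operatorname{tr}W$ is the trace of the same word in a circular element $z$, its adjoint, and a free projection $p$ of trace $\alpha$. In particular,

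$$\operatorname{tr}(z^jz^{*l})=\delta_{jl}.\tag{A1}$$

Set $a_s=g\langle\phi'(X_s)\rangle$ and $\boldsymbol\zeta_s=g\phi(\mathbf x(s))-a_s\mathbf x(s)$. We show that at fixed times the empirical law of the units converges, with its second moments, to that of $(X,\hat X)$. We also show that, in mean,

$$\begin{aligned}
N^{-1}\boldsymbol\zeta_s^{\sf T}W\hat{\boldsymbol\zeta}_{s'}&\to\operatorname{tr}W\,\big[g^2\langle\phi(X_s)\phi(\hat X_{s'})\rangle-a_sa_{s'}C_r(s,s')\big],\\
N^{-1}\mathbf B(s)^{\sf T}W\hat{\boldsymbol\zeta}_{s'}&\to0 .
\end{aligned}\tag{A2}$$

Take $r<1$; for $r=1$ the same argument applies to a single copy. Gronwall's inequality controls the trajectories and the error of the Euler scheme with factors $e^{{\rm const}\|Z\|}$, whose moments are bounded in $N$. The quadratic forms are therefore uniformly integrable. It suffices to prove convergence in probability for a fixed Euler step and then let the step tend to zero.

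*Conditioning.* Collect the initial values and input increments of both copies as the columns of $\Xi$. Collect the vectors $g\phi(\mathbf x)$ and $g\phi(\hat{\mathbf x})$, in temporal order, as the columns of $V$. Gram–Schmidt orthogonalization gives $V=\sqrt N\,EU$, with $E^{\sf T}E=1$ and $U$ upper triangular.

Each column of $E$ is determined by $\Xi$ and by the action of $Z$ on the earlier columns. Hence $\Gamma=\sqrt N\,ZE$ has independent standard Gaussian entries and is independent of $\Xi$. Moreover,

$$Z=N^{-1/2}\Gamma E^{\sf T}+\tilde Z(1-EE^{\sf T}),\qquad ZV=\Gamma U,\tag{A3}$$

where $\tilde Z$ is a copy of $Z$ independent of $(\Xi,\Gamma)$.

Suppose that a leading block of $U$ converges. The next state is then within $o(\sqrt N)$ of a fixed linear combination of the columns of $(\Xi,\Gamma)$. The law of large numbers gives the next entries of $U^{\sf T}U=V^{\sf T}V/N$. The limit is positive definite, because each step adds fresh nondegenerate noise and $\phi$ is nonconstant. So the next block of $U$ converges too.

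By induction, the recurrent input $\Gamma U$ becomes Gaussian, independent of $\Xi$, with covariance $g^2\langle\phi\phi\rangle$. This proves Eq. (2).

*Replacement.* Consider a linear comparison network in which $g\phi(\mathbf x(s))$ is replaced by $a_s\mathbf x(s)$ plus a Gaussian vector. This vector is independent across units and independent of $Z$ and $\Xi$. Across times and copies it has the mean-field covariance of $\zeta$. With this vector in the role of $\boldsymbol\zeta$, Eq. (A2) holds by independence.

In the original mean-field process, Gaussian integration by parts shows that $\zeta$ is uncorrelated with $\Xi$ and $\Gamma$. The induction above therefore gives the same limiting Gram matrix for the columns of $(\Xi,\Gamma,V,\boldsymbol\zeta,\hat{\boldsymbol\zeta})$ in both networks. Up to $o(\sqrt N)$, the rows are independent, identically distributed, and centered. The Gram matrices on the range and the kernel of $\Pi^{\sf T}\Pi$ thus converge to $\alpha$ and $1-\alpha$ times this common limit.

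It follows that an orthogonal matrix $O$, commuting with $\Pi^{\sf T}\Pi$, maps one family of columns to the other up to $o(\sqrt N)$. Use $\tilde Z$ in one network and $O\tilde ZO^{\sf T}$ in the other. By Eq. (A3), the two coupling matrices are then conjugate under $O$ up to a vanishing error in operator norm. The quadratic forms have the same limits, which proves Eq. (A2).

## Appendix B: Stationary states

*Convergence of the replica correlation.* At finite $N$, Mehler's formula expands the cross-covariance in powers of $r$, without a constant term. The expansion passes to the limit:

$$C_r=\sum_{n\ge1}r^nC^{(n)},\qquad\sum_n|C^{(n)}(t,s)|\le\sqrt{C_1(t,t)\,C_1(s,s)}.$$

Insert it into Eq. (2), and let $\mathcal G$ denote the double integral with kernel $e^{u+v-t-s}$. Then

$$C^{(n)}=S^{(n)}+\mathcal G\big[a_ua_vC^{(n)}\big].$$

Here $S^{(1)}=C_{\rm in}$. For $n>1$, $S^{(n)}$ is $\mathcal G$ applied to a polynomial in the lower orders. Under (S), the coefficients of this polynomial converge to nonnegative limits determined by Eq. (3).

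The operator $\mathcal G$ has mass at most one, and $a_ua_v\to a^2<1$. If the source has a stationary limit, Fatou's lemma bounds the largest asymptotic deviation of $C^{(n)}(t+\tau,t)$ from the stationary solution by $a^2$ times itself. The deviation therefore vanishes.

By induction, each $C^{(n)}$ has a nonnegative stationary limit that decays in $\tau$. Summing for $r<1$ gives a decaying solution of Eq. (4) with $0<c_r\le rc_0$.

If the replica has independent initial values instead, only a transient term in $C_{\rm in}$ changes, and the limits are the same. Thus the initial values contribute nothing to any fixed degree.

*Realization of a given state.* Let $c$ be the decreasing solution of Eq. (5) that belongs to a stationary state. For $t\ge s\ge0$ consider

$$C(t,s)=c_0e^{s-t}+g^2\int_s^t\!du\int_0^s\!dv\;e^{u+v-t-s}f(C(u,v)).\tag{B1}$$

The function $c(t-s)$ solves the same equation with the $v$ integral starting at $-\infty$. Since $f$ increases on $[0,c_0]$, iteration from zero converges monotonically to a solution with $0\le C(t,s)\le c(t-s)$. Every iterate, and hence $C$, is nondecreasing under a common forward shift of $t$ and $s$.

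Extend $C$ symmetrically and define

$$\sigma(t)^2=c_0-g^2\int_0^te^{v-t}f(C(t,v))\,dv.\tag{B2}$$

This function is nonincreasing. It is bounded below by $c_0-g^2\int_0^\infty e^{-\tau}f(c(\tau))\,d\tau=\sigma^2$.

Multiplying Eq. (B2) by $2e^{2t}$ and integrating shows that $C$ satisfies Eq. (2) on the diagonal, with $r=1$ and initial variance $c_0$. Equation (B1) extends this identity to all $t,s$. The solution of the Volterra equation (2) is unique, because $\langle\phi\phi\rangle$ is locally Lipschitz in the covariance matrix when the variances are positive. Hence $C=C_1$.

The monotone limit of $C(t+\tau,t)$ solves Eq. (4) for $\tau>0$, starts at $c_0$, and lies between $0$ and $c$. By Eq. (5) it equals $c$. Equation (B2) then gives $\sigma(t)\to\sigma$, and (S) holds.

## Appendix C: Error of the decoder

Bai and Yin [18] proved that $\limsup_N\|Z^j\|\le j+1$ for every $j$. Summing the exponential series gives

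$$\limsup_N\|R(u)\|\le(1+au)\,e^{-(1-a)u}.\tag{C1}$$

We restrict to the event that $\|Z\|\le3$ and that $\|R(u)\|$ is at most twice this bound on $[0,T]$. Its probability tends to one.

On this event $\|A^{-1}\|$ is bounded independently of $N$ and $T$. To see this, note that $A$ is the covariance of the readout of a linear network with propagator $R$. The innovations of that network between successive observation times are independent, with covariances bounded below. They are bounded linear functions of the states at these times. The joint covariance of the states is therefore bounded below, and $h\otimes\Pi$ preserves this property.

Variation of constants gives

$$\mathbf o=F(T)\mathbf x(t-T)+\int_0^TF(u)\big[\boldsymbol\xi+Z\big(g\phi(\mathbf x)-a\mathbf x\big)\big](t-u)\,du .$$

We drop the first term, replace $\sigma(t-u)$ by $\sigma$, and replace $g\phi(\mathbf x)-a\mathbf x$ by $\boldsymbol\zeta$. Each block of the resulting error has the form $\Pi\mathbf e$, where the law of $\mathbf e$ is invariant under signed permutations. Hence

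$$K^{-1}\overline{\langle|\Pi\mathbf e|^2\rangle}=N^{-1}\overline{\langle|\mathbf e|^2\rangle}.$$

The right-hand side vanishes in the stated order of limits, by (S) and Eq. (C1). We may therefore use

$$\mathbf w=(2\sigma^2A)^{-1/2}\int_0^TF(u)Z\boldsymbol\zeta_{t-u}\,du .$$

Define the kernels

$$Y(u,v)=\lim_N\frac1d\operatorname{Tr}F(u)^{\sf T}A^{-1}F(v),\qquad Y_z(u,v)=\lim_N\frac1d\operatorname{Tr}Z^{\sf T}F(u)^{\sf T}A^{-1}F(v)Z .$$

Both are positive semidefinite, and $\int_0^TY(u,u)\,du=1$. We claim that, up to the errors allowed in Lemma 2, the first average in Eq. (14) is zero and the second equals

$$r\int_0^T\!\!\int_0^T\kappa_r(u-v)\,Y_z(u,v)\,du\,dv.\tag{C2}$$

For $\alpha>0$, approximate $F^{\sf T}A^{-1}F$ uniformly by polynomials in $Z$, $Z^{\sf T}$, and $\Pi^{\sf T}\Pi$. Then apply Eq. (A2), whose bracket tends to $k(c_r)=2r\sigma^2\kappa_r$ at long times.

For $\alpha=0$, each block of $A$ is the compression of a bounded, orthogonally invariant matrix to $K=o(N)$ dimensions. By concentration on the orthogonal group, a fixed matrix element deviates by $\epsilon$ from that of the corresponding scalar matrix with probability at most $2e^{-{\rm const}\,N\epsilon^2}$. A net of $e^{O(K)}$ vectors gives

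$$\|A-A_0\otimes1_K\|\to0$$

for a deterministic $m\times m$ matrix $A_0$. After this replacement, invariance under signed permutations turns the average over $K$ coordinates into an average over all $N$. Equation (A2) applies again and proves the claim.

## Appendix D: Effect of the readout size

We complete the proof of Lemma 2 by bounding the integral in Eq. (C2).

*Sparse readouts.* For $\alpha=0$, Eq. (A1) gives $Y_z=Y$. The same identity gives

$$\operatorname{tr}\big|(1+i\omega-az)^{-1}\big|^2=\frac1{\gamma^2+\omega^2}.$$

For an instantaneous readout and $T\to\infty$, Fourier inversion yields $\int_0^\infty Y(u+|\tau|,u)\,du=e^{-\gamma|\tau|}$. The integral in Eq. (C2) is then $\int\kappa_re^{-\gamma|\tau|}$.

*Arbitrary readouts.* We show that $Y_z\preceq Y$ also for $\alpha>0$. For every $\alpha$, the Cauchy–Schwarz inequality then gives

$$\iint\kappa_r(u-v)Y_z(u,v)\,du\,dv\le\Big(\int\kappa_r\Big)\int_0^TY_z(u,u)\,du\le\int\kappa_r .$$

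We work in the algebra generated by $z$ and $p$. Let $\partial$ be the derivation with $\partial z=1\otimes1$ and $\partial z^*=\partial p=0$. Define $\bar\partial$ by exchanging $z$ and $z^*$. The Schwinger–Dyson identities [17] state that

$$\operatorname{tr}(z^*W)=(\operatorname{tr}\otimes\operatorname{tr})\,\partial W,\qquad\operatorname{tr}(Wz)=(\operatorname{tr}\otimes\operatorname{tr})\,\bar\partial W.\tag{D1}$$

They extend to $R$ and $A^{-1}$ through the exponential and Neumann series.

The kernel $Q(u,v)=F(u)^*A^{-1}F(v)$ is an orthogonal projection under composition on $[0,T]$. Put $\mathcal R(s,v)=R(v-s)$ and $S=\mathcal R(1-Q)$. Duhamel's formula reads

$$\partial F(v)=a\int F(s)\otimes\mathcal R(s,v)\,ds .$$

Together with $\partial A^{-1}=-A^{-1}(\partial A)A^{-1}$, it gives

$$\partial Q(u,v)=a\int Q(u,s)\otimes S(s,v)\,ds .$$

Taking adjoints and using $\mathcal RS^*=SS^*$, we obtain

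$$\bar\partial S(s,v)=-a\int(SS^*)(s,s')\otimes Q(s',v)\,ds' .$$

Now apply the first identity in Eq. (D1) to $W=Q(u,v)z$, and the second to $W=S(s,v)$. In kernel notation,

$$\operatorname{tr}(z^*Qz)=\operatorname{tr}Q+a\,(\operatorname{tr}Q)\operatorname{tr}(Sz)=\operatorname{tr}Q-a^2(\operatorname{tr}Q)(\operatorname{tr}SS^*)(\operatorname{tr}Q).$$

The subtracted kernel is positive semidefinite. Division by $m\alpha$ proves $Y_z\preceq Y$.

*Full instantaneous readout.* Here $p=1$, and Eq. (C1) allows us to let $T\to\infty$. Then $A=\int_0^\infty RR^*$ satisfies the Lyapunov equation

$$a(zA+Az^*)=\Delta A,\qquad\Delta=2-A^{-1}.\tag{D2}$$

Write $\|W\|_2^2=\operatorname{tr}W^*W$. Multiplying Eq. (D2) by $\Delta A^{-1}$ and taking the trace gives $\|\Delta\|_2^2=a\operatorname{tr}\Delta(z+z^*)$. Hence $\|\Delta\|_2\le\sqrt2\,a$.

The integral in Eq. (C2) equals $I=\operatorname{Re}\operatorname{tr}(A^{-1}\chi Az^*)$, where

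$$\chi=2\int_0^\infty\kappa_r(\tau)R(\tau)z\,d\tau=\sum_{j\ge0}\nu_ja^jz^{j+1},\qquad\nu_j=2\int_0^\infty\kappa_r(\tau)\frac{\tau^je^{-\tau}}{j!}\,d\tau .$$

By Eq. (A1), $\operatorname{tr}\chi z=\operatorname{tr}\chi^2=0$. Substituting Eq. (D2) therefore gives

$$aI=\operatorname{tr}\Big(\Delta\,\frac{\chi+\chi^*}2\Big)\le\sqrt2\,a\,\frac{\|\chi\|_2}{\sqrt2}.$$

Thus $I\le\|\chi\|_2$. For $a=0$ this holds directly, since $A=1/2$.

It remains to show that

$$\|\chi\|_2=\Big(\sum_ja^{2j}\nu_j^2\Big)^{1/2}\le\sum_j(1-\gamma)^j\nu_j=\int\kappa_r\,e^{-\gamma|\tau|}.\tag{D3}$$

Because $\kappa_r$ is nonincreasing on $\tau>0$ and decays, the sequence $\nu_j$ is nonincreasing and tends to zero. It is therefore a nonnegative combination of the sequences $\mathbb 1_{j<n}$. By the triangle inequality it suffices to check these.

For such a sequence, Eq. (D3) reads $1-a^{2n}\le[1-(1-\gamma)^n]^2$. Since $a^2=(1-\gamma)(1+\gamma)$, this follows from $(1+\gamma)^n+(1-\gamma)^n\ge2$. Lemma 2 is proved. ∎
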